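# Shortest Strings in Max-Min Fuzzy Discrete Event Systems and the Ordered Bell Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Qiu and Liu for the observability of fuzzy discrete event systems (FDESs) lists all reachable fuzzy states by computing trees and chooses a representative string for each. We determine, up to polynomial factors, how short these strings can be made in the worst case. For max-min automata with $n$ crisp states, the answer is the ordered Bell number $F_n\sim n!/(2(\ln 2)^{n+1})$. Every reachable fuzzy state is reached by a string of length less than $2n(2n+1)F_n$, however many events and membership grades there are. Conversely, a fuzzy initial state and two events with $0/1$ matrices can force length $F_n/n^{O(1)}$. For unrestricted event sets we obtain two further results, both tight up to polynomial factors. With $k$ grades, the known bound $k^n$ is replaced by the number of ordered partitions of $n$ elements into at most $k$ blocks. For a plant with $n$ crisp states and a specification with $m$, the three steps of the test have witness strings of worst-case lengths $F_m$, $F_nF_m$ and $F_nF_m^2$.

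## I. Introduction

A discrete event system changes its state when events occur, and a supervisor restricts these events so that a specification is met [1]. To describe systems whose states are vague, Lin and Ying [2] introduced *fuzzy discrete event systems* (FDESs), in which a state is a vector of membership grades and an event is a matrix. Supervisory control of FDESs modeled by max-min automata was developed by Qiu [3] and by Cao and Ying [4]. Qiu and Liu [5] then treated events that are observable to a degree.

The tests in [3, 5] rest on the fact that a max-min automaton has finitely many reachable fuzzy states. These states are listed by *computing trees*, and the control conditions are evaluated on representative strings. The same states are the starting point of state-based control [6]. Step 3 of the test in [5] recommends short representatives, but gives no estimate of how short they can be.

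To our knowledge, the available upper bound comes from counting states. With $n$ crisp states and $k$ grades there are at most $k^n$ fuzzy states, so strings of length $k^n-1$ suffice; see Li and Qiu [7, Proposition 8], and also [8]. For fixed $n$, this bound grows without limit as grades are added. The lower bounds that we know of come from crisp automata. Length $2^n-1$ is needed for some nondeterministic automata with $n$ events [9], and Gonze and Jungers [10] obtained $\binom{n-1}{\lfloor n/2\rfloor}$ for subset reachability in deterministic automata. Length bounds that depend only on the dimension are known for finite semigroups of nonnegative integer or rational matrices [11, 12], but these concern ordinary matrix multiplication.

In this paper we close the gap for max-min automata up to a polynomial factor. The worst-case length is governed by the number $F_n$ of rankings of $n$ objects with ties allowed. The upper bound cannot be obtained by counting reachable states, whose number is not bounded in terms of $n$. We prove instead that every sufficiently long string has a segment that can be deleted without changing the final state, even if no intermediate state repeats. The matching lower bound holds already for two events.

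Several ingredients are adapted from earlier work. Using one event for each member of a list follows [10]. The upper bound uses Sanchez's greatest solution of a fuzzy relation inequality [13], and a rounding of grades similar to reductions in [7, 14]. The passage to two events adapts the block construction for matrix semigroups (see [14]), which we apply to only a bounded number of states. Checking guesses against a known total is an idea from inductive counting [15, 16].

Section II fixes the notation. Section III presents the main theorem. Section IV realizes its lower bound with two events and applies the results to the three steps of the test in [5]. Section V concludes, and the two longer proofs are in the appendices.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and compare vectors entrywise. The max-min product of matrices is
$$(A\odot A')(i,j)=\max_l\min\{A(i,l),A'(l,j)\}.$$

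*Definition 1:* A *max-min automaton* $\widetilde G$ with $n$ crisp states consists of a finite event set $\widetilde E$, an initial fuzzy state $\widetilde q_0\in[0,1]^n$, and an $n\times n$ matrix over $[0,1]$ for each event. A string $\widetilde s=\widetilde\sigma_1\cdots\widetilde\sigma_L$ *leads to* the fuzzy state
$$\widetilde q_0\odot\widetilde s=\widetilde q_0\odot\widetilde\sigma_1\odot\cdots\odot\widetilde\sigma_L .$$
The *grades* of $\widetilde G$ are the numbers occurring in $\widetilde q_0$ or in the matrices. An event is *crisp* if its matrix has entries in $\{0,1\}$.

*Definition 2:* The *radius* of $\widetilde G$ is the least $d$ such that every reachable fuzzy state is reached by a string of length at most $d$. Let $R(n,k)$ be the largest radius of an automaton with at most $n$ crisp states and at most $k$ grades, and let $R(n)=\sup_kR(n,k)$. Define $R_2(n,k)$ and $R_2(n)$ in the same way for automata with two events, both crisp.

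*Remark 1:* The computing tree of [3, 5] has root $\widetilde q_0$ and branches over the events. A branch stops when it repeats a state. A shortest string repeats no state, so the radius is exactly the least depth at which this tree can be cut without losing a fuzzy state.

*Example 1:* Let $n=1$ and $\widetilde q_0=[1]$, and take the events $[i/l]$ for $0\le i<l$. There are $l+1$ reachable states, and one branch of the computing tree visits all of them. The radius is nevertheless $1$.

Let $\mathrm{Sur}(n,j)$ be the number of maps from $[n]$ onto $[j]$, that is, of ordered partitions of $[n]$ into $j$ blocks. Put
$$F(n,k)=\sum_{j=1}^{k}\mathrm{Sur}(n,j),\qquad F_n=F(n,n),\qquad B(n)=2n(2n+1)F_n .$$
The *ordered Bell numbers* $F_n$ satisfy $F_n\sim n!/(2(\ln2)^{n+1})$ [17]. A new element can be inserted into an ordered partition of $[n-1]$ in fewer than $2n$ ways, so
$$F_n\le 2nF_{n-1}.\tag{1}$$

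## III. Radius Theorem of FDESs

We begin with the construction that gives the lower bound. Let $2\le j\le n$, and let $V$ be a set of $j$ grades containing $0$ and $1$.

*Definition 3:* A vector in $V^n$ is *full* if every element of $V$ occurs in it. List the $T=\mathrm{Sur}(n,j)$ full vectors as $x_0,\dots,x_{T-1}$ in order of nonincreasing sum of entries. For $0\le t<T$, put $t^-=(t-1)\bmod T$, and define the crisp matrix $A_t$ by
$$A_t(i,l)=1\iff x_{t^-}(i)\le x_t(l).\tag{2}$$

Intuitively, $A_t$ advances the list by one place. If it is applied too early, a grade disappears and can never be recovered.

*Example 2:* Let $n=3$, $V=\{0,0.5,1\}$, $x_0=[1,0.5,0]$ and $x_1=[1,0,0.5]$. Then
$$A_1=\begin{bmatrix}1&0&0\\1&0&1\\1&1&1\end{bmatrix}.$$
We have $x_0\odot A_1=x_1$, whereas $[0.5,1,0]\odot A_1=[1,0,1]$ has lost the grade $0.5$.

**Proposition 1:** We have $x_{t^-}\odot A_t=x_t$. If $z\in V^n$ and $z\odot A_t$ is full, then $z\odot A_t=x_t$, and $z=x_a$ for some $a\ge t^-$.

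*Proof:* For $v\in V$, put $f(v)=\max\{z(i):x_{t^-}(i)\le v\}$. The map $f:V\to V$ is nondecreasing, and (2) gives $(z\odot A_t)(l)=f(x_t(l))$. For $z=x_{t^-}$, the map $f$ is the identity, which proves the first claim.

If $z\odot A_t$ is full, then $f$ is onto, and hence is again the identity. Thus $z\odot A_t=x_t$, the vector $z$ is full, and $z(i)\le f(x_{t^-}(i))=x_{t^-}(i)$ for all $i$. So $z$ equals $x_{t^-}$ or has a smaller sum of entries. ∎

The upper bound comes from a deletion property. By *time* $t$ we mean the moment after the first $t$ events of a string.

**Proposition 2:** Consider a string of length $L$ in a max-min automaton with $n$ crisp states. The times $0,\dots,L$ can be colored with at most $B(n)$ colors so that, whenever $s<t$ have the same color, deleting the events in positions $s+1,\dots,t$ does not change the final fuzzy state. If the automaton has at most $k$ grades, where $k\ge2$, there is also such a coloring with at most $nk^3F(n,k)$ colors.

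*Proof:* See Appendix A. ∎

**Theorem 3 (Radius Theorem of FDESs):** For $n\ge2$,
$$F_n/n\ \le\ R(n)+1\ \le\ 2n(2n+1)F_n .\tag{3}$$
For $2\le k\le n$,
$$F(n,k)/k\ \le\ R(n,k)+1\ \le\ nk^3F(n,k).\tag{4}$$

*Proof:* In a shortest string leading to a given state, all times have different colors in Proposition 2. This gives both upper bounds.

For the lower bounds, take the initial state $x_0$ and the events $A_1,\dots,A_{T-1}$. By Proposition 1, the state $x_{T-1}$ is reachable. Every string leading to it passes through full vectors only, and each event raises the index in the list by at most one. Hence the radius is at least $T-1$. Choose $j\in\{2,\dots,k\}$ to maximize $T=\mathrm{Sur}(n,j)$. Since $\mathrm{Sur}(n,1)=1$, we get $T\ge F(n,k)/k$. The case $k=n$ gives the lower bound in (3). ∎

*Remark 2:* If $k\le n/\ln(2n)$, then $\mathrm{Sur}(n,k)\ge k^n(1-ke^{-n/k})\ge k^n/2$, so the counting bound $k^n$ is essentially attained. At $k=n$, the counting bound is too large by $(e\ln2)^n\approx1.88^n$, up to a polynomial factor. Beyond $k=n$, further grades increase the worst-case radius by at most a polynomial factor.

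*Example 3:* With ten crisp states and the grades $0$ and $1$, the radius is at most $1023$. With ten crisp states and eight grades, the construction has radius at least $\mathrm{Sur}(10,8)-1=30\,239\,999$.

## IV. Realization with Two Events and Application to the Test Algorithm

### A. Realization with Two Events

The automata of Section III have one event for each step of the long string, so their descriptions are large. The next theorem obtains the same growth from one vector and two Boolean matrices.

**Theorem 4:** There is an absolute constant $c$ such that
$$R_2(m+c,\,k+c)\ge\mathrm{Sur}(m,k)\qquad(1\le k\le m).\tag{5}$$
Consequently, for $n>c$,
$$F_n/(2n)^{c+1}\ \le\ R_2(n)\ <\ 2n(2n+1)F_n .\tag{6}$$

*Proof:* Inequality (5) is proved in Appendix B. Taking $m=n-c$ and the best $k$ gives $R_2(n)\ge F_{n-c}/n$. Now apply (1) and (3). ∎

*Remark 3:* Use such an automaton both as the plant and as the generator of the specification. The controllability and observability inequalities [5, (13), (14)] then hold for all degrees of controllability and observability, since the right side is one of the terms in the minimum on the left. The test therefore meets no violation at which to stop, and one of its representatives must have length at least $F_n/(2n)^{c+1}$.

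### B. Application to the Three Steps of the Test

Let the plant $\widetilde G$ have $n$ crisp states and initial state $\widetilde q_0$. Let the specification automaton $\widetilde H$ have $m$ crisp states and initial state $\widetilde p_0$. They share an event set, and each has its own matrices. As in [5], the projection $P$ erases the events whose degree of observability is zero.

The three steps in [5] search for the following objects:

1. the states $\widetilde p_0\odot\widetilde s$;
2. the pairs $(\widetilde q_0\odot\widetilde s,\ \widetilde p_0\odot\widetilde s)$;
3. the triples $(\widetilde q_0\odot\widetilde s,\ \widetilde p_0\odot\widetilde s,\ \widetilde p_0\odot\widetilde t\,)$ with $P(\widetilde s)=P(\widetilde t\,)$.

These triples are exactly those for which the set in [5, (15)] is nonempty. For $i=1,2,3$, let $\rho_i$ be the least $d$ such that every object of kind $i$ is obtained from strings of length at most $d$.

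**Theorem 5:** For all $\widetilde G$, $\widetilde H$ and $P$,
$$\rho_1<B(m),\qquad \rho_2<B(n)B(m),\qquad \rho_3<B(n)B(m)^2 .$$
For $n\ge2$, $m\ge8$ and unrestricted event sets, each bound is attained up to a factor polynomial in $n$ and $m$.

*Proof:* The claims about $\rho_1$ follow from Theorem 3.

When one string drives several automata, color each time by the tuple of its colors from Proposition 2. Deleting the segment between two times with the same tuple preserves all the final states. This bounds $\rho_2$.

For $\rho_3$, use the letters $(\widetilde\sigma,\widetilde\sigma)$ for events kept by $P$, and $(\widetilde\sigma,\epsilon)$ and $(\epsilon,\widetilde\sigma)$ for events erased by $P$. Strings of these letters spell exactly the pairs with $P(\widetilde s)=P(\widetilde t\,)$. Let the first component drive $\widetilde G$ and $\widetilde H$, and let the second drive another copy of $\widetilde H$, with $\epsilon$ acting as the identity matrix. The same argument bounds $\rho_3$.

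For the lower bounds, take a longest list $x_0,\dots,x_{T-1}$ from Definition 3 in dimension $n$, with matrices $A_j$. Take also a longest list $x'_0,\dots,x'_{T'-1}$ in dimension $m-6$, with matrices $A'_i$. Then $T\ge F_n/n$ and $T'\ge2$, and (1) gives $T'\ge F_m/(2m)^7$. Start $\widetilde G$ at $x_0$ and $\widetilde H$ at $x'_0$. Writing the matrix for $\widetilde G$ first, use the events
$$\alpha_i=(I,A'_i)\quad(1\le i<T'),\qquad \beta_j=(A_j,A'_0)\quad(0\le j<T).$$

Give the pair $(x_a,x'_b)$ the index $aT'+b$. By Proposition 1, a string that ends in a pair of full vectors passes only through such pairs. Along it, $\beta_j$ can occur only when $b=T'-1$, and each event raises the index by at most one. Moreover, $\beta_0$ can occur only at index $TT'-1$, and it resets the index to $0$. Every smaller index can be raised by one. Hence $\rho_2\ge TT'-1$.

For $\rho_3$, add events $\gamma_i$ acting like $\alpha_i$, and an event $\tau$ acting as the identity. Let $P$ keep only $\tau$. Put $U=\{\alpha_i\}\cup\{\beta_j:j\ge1\}$. Add to $\widetilde H$ a separate deterministic component with six states $o,u,w,f,w',f'$, initial state $o$, and only the transitions
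$$o,u,f\xrightarrow{U}u,\qquad o,u,f\xrightarrow{\beta_0}w\xrightarrow{\tau}f,\qquad o,f'\xrightarrow{\gamma_i}w'\xrightarrow{\tau}f'.$$

Consider the triple $\big(x_0,\ (x'_0,f),\ (x'_{T'-1},f')\big)$. It is obtained from $\widetilde t=\gamma_1\tau\cdots\gamma_{T'-1}\tau$ and a string $\widetilde s$ that makes $T'-1$ complete cycles through the indices, each followed by $\tau$.

Conversely, suppose that $\widetilde s$ and $\widetilde t$ yield this triple and have the same projection. Then $\widetilde t$ contains at least $T'-1$ events $\gamma_i$, each followed by $\tau$. So $\widetilde s$ consists of at least $T'-1$ blocks from $U^*\beta_0\tau$. Each block starts at index $0$ and must reach index $TT'-1$. Therefore
$$\rho_3\ge(T'-1)TT'\ge T(T')^2/2 .$$
This completes the proof. ∎

## V. Concluding Remarks

We have shown that the computing tree of a max-min automaton can always be cut at a depth that depends only on the number of crisp states. Up to a polynomial factor, the best such depth is the ordered Bell number, even for two crisp events. For unrestricted event sets, we have also determined the effect of the number of grades and of partial observation, to the same precision.

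The lower bounds apply to procedures that produce a string for each fuzzy state, pair or triple. They do not bound the cost of deciding observability by other methods. The exact polynomial factors remain open, and we have not optimized the constant $c$. It would also be of interest to know whether two events attain (4) up to a polynomial factor for every $k$, since (5) spends a constant number of extra grades.

## Appendix A: Proof of Proposition 2

Let the string have matrices $A_1,\dots,A_L$, and let $x_t$ now denote the state at time $t$. Put $y=x_L$ and $M_t=A_{t+1}\odot\cdots\odot A_L$, where $M_L$ is the identity. We need a coloring in which equal colors at $s<t$ imply $x_s\odot M_t=y$.

Let $V\subset[0,1]$ be a set of $k$ numbers containing all the grades. Write $\max_Cz$ for $\max\{z(i):i\in C\}$. In this appendix, the maximum over the empty set is $-\infty$.

**Lemma 6:** The times can be divided into at most $nk$ intervals, called *phases*, as follows. Each phase $I$ has a nonempty set $\Lambda$ and a map $h:\Lambda\to V$. For each $t\in I$ there are pairwise disjoint subsets $C_t(\lambda)$, $\lambda\in\Lambda$, and $D_t(v)$, $v\in V$, of $[n]$ such that:

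(a) $\max_{C_t(\lambda)}x_t=h(\lambda)$;

(b) $\mu_t(v)=\max_{D_t(v)}x_t$ is at most $v$ and is nondecreasing in $t\in I$;

(c) if $\max_{C_t(\lambda)}z=h(\lambda)$ for all $\lambda$ and $\max_{D_t(v)}z\le v$ for all $v$, then $z\odot M_t=y$.

*Proof:* Form a graph with nodes $(t,i)$ and with an edge of weight $A_t(i,j)$ from $(t-1,i)$ to $(t,j)$. Call $x_t(i)$ the *value* of $(t,i)$.

*Step 1: Supply paths.* For every node $(t,j)$ with $t\ge1$, fix a predecessor $(t-1,i)$ such that
$$x_t(j)=\min\{x_{t-1}(i),A_t(i,j)\}.$$
Following predecessors back from $(L,j)$ gives the *supply path* $\pi_j$. The values along $\pi_j$ are nonincreasing in time. All its values and edge weights are at least $y(j)$.

Two supply paths that meet agree at all earlier times. Thus the number of nodes occupied by supply paths at time $t$ is nondecreasing in $t$. Start a new phase whenever this number changes or the value on some supply path changes. There are at most $(n-1)+n(k-1)=nk-1$ such moments.

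Within a phase $I$, two supply paths either coincide or are disjoint. Let $\Lambda$ be the set of their distinct restrictions to $I$, which we call *strands*. Let $h(\lambda)$ be the constant value on the strand $\lambda$.

*Step 2: Ceilings.* Define $u_L=y$ and
$$u_{t-1}(i)=\min\{u_t(j):A_t(i,j)>u_t(j)\},$$
where $\min\emptyset=\infty$. Call $u_t(i)$ the *ceiling* of $(t,i)$. Finite ceilings belong to $V$.

The inequality $\min\{z(i),A_t(i,j)\}\le u_t(j)$ holds exactly when $A_t(i,j)\le u_t(j)$ or $z(i)\le u_t(j)$. Hence $z\odot A_t\le u_t$ is equivalent to $z\le u_{t-1}$. By induction,
$$z\odot M_t\le y\iff z\le u_t.\tag{7}$$
In particular, $x_t\le u_t$.

For every node before time $L$ that has a finite ceiling, fix a successor attaining the minimum above. Following successors from a node gives its *drain path*. A node with infinite ceiling has the drain path consisting of that node alone.

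Along a drain path the ceiling is constant, and every edge weight exceeds it. Since values do not exceed ceilings, values are nondecreasing along a drain path.

*Step 3: The sets.* Let $t\in I$. If the drain path of $(t,i)$, including its first node, meets a strand of $I$, put $i$ in $C_t(\lambda)$ for the first strand $\lambda$ that it meets. Otherwise, if $u_t(i)=v$ is finite, put $i$ in $D_t(v)$. The remaining indices belong to no set.

For $i\in C_t(\lambda)$, the meeting node has value $h(\lambda)$ and ceiling $u_t(i)$. Therefore
$$x_t(i)\le h(\lambda)\le u_t(i).\tag{8}$$
The index of the node of $\lambda$ at time $t$ belongs to $C_t(\lambda)$, so (a) follows.

The inequality $\mu_t(v)\le v$ follows from $x_t\le u_t$. If $i\in D_t(v)$ and $t+1\in I$, then the successor of $(t,i)$ has its index in $D_{t+1}(v)$ and has value at least $x_t(i)$. This proves (b).

*Step 4: Proof of (c).* Let $z$ satisfy the hypothesis. By (8) and the definition of $D_t(v)$, we have $z\le u_t$. So $z\odot M_t\le y$ by (7).

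For the reverse inequality, fix $j$, and let $\lambda$ be the strand of $\pi_j$. Choose $i\in C_t(\lambda)$ with $z(i)=h(\lambda)\ge y(j)$. Follow the drain path of $(t,i)$ until it meets $\lambda$, and then follow $\pi_j$ to $(L,j)$. The weights on the first part exceed $u_t(i)\ge h(\lambda)$, and those on the second part are at least $y(j)$. Hence $(z\odot M_t)(j)\ge y(j)$. ∎

*Proof of the bound $B(n)$.* The entries of $y$ divide the rest of $[0,1]$ into at most $n+1$ intervals. Let $\varphi$ fix the entries of $y$ and map each of these intervals to one of its own points. Since $\varphi$ is nondecreasing, it commutes with $\max$ and $\min$. Also, $\varphi(z)=y$ holds exactly when $z=y$. Applying $\varphi$ to all grades therefore preserves the set of strings leading to $y$, and we may assume $k\le2n+1$.

Color time $t$ by its phase and its family $(C_t,D_t)$. If $s<t$ have the same color, then (a) and (b) at time $s$ show that $z=x_s$ satisfies the hypothesis of (c) at time $t$. Thus $x_s\odot M_t=y$.

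It remains to count the families in one phase. By (a), every $C_t(\lambda)$ is nonempty. By (b), a set $D_t(v)$ stays nonempty once it is nonempty. So the number $j\ge1$ of nonempty sets determines which sets they are. For a given $j$, there are at most $\mathrm{Sur}(n,j)$ families that cover $[n]$, and at most $\mathrm{Sur}(n,j+1)$ that do not. Summing over $j$ gives at most $2F_n$ families per phase, and at most $B(n)$ colors in all. ∎

The bound in terms of $k$ needs a further argument, because there may be more than $k$ strands. Fix a finite set $\Lambda$ of labels and a map $h:\Lambda\to V$. A vector $x\in V^n$ *fits* a family $C=(C(\lambda))_{\lambda\in\Lambda}$ of disjoint subsets of $[n]$ if $\max_{C(\lambda)}x=h(\lambda)$ for all $\lambda$.

**Lemma 7:** The pairs $(x,C)$ in which $x$ fits $C$ can be colored with at most $F(n,k)$ colors so that, if $(x,C)$ and $(x',C')$ have the same color, then $x$ fits $C'$.

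*Proof:* Call $v\in V$ *unused*, *single* or *multiple* according as $h^{-1}(v)$ has zero, one or more elements. Cut the ordered set $V$ just above each multiple grade. Each resulting segment contains at most one multiple grade, which is then its largest element. Only the last segment can contain none.

For a pair $(x,C)$, choose for every $\lambda$ an *anchor*, that is, an index $i\in C(\lambda)$ with $x(i)=h(\lambda)$. For each segment $J$, divide $Y_J=\{i:x(i)\in J\}$ into parts as follows.

*Case 1:* $J$ has no unused grade. Divide $Y_J$ according to the value of $x$. The anchors show that all $|J|$ parts are nonempty.

*Case 2:* $J$ has an unused grade. For each single grade $h(\lambda)\in J$, form the part $Y_J\cap C(\lambda)$, which contains the anchor of $\lambda$. Let $Y'$ be the rest of $Y_J$.

- If $J$ has no multiple grade, make $Y'$ one more part, possibly empty.
- If $J$ has a multiple grade $v$, let $W\subseteq Y'$ be the set of anchors of the labels in $h^{-1}(v)$. Split $Y'$ into $(W,\,Y'\setminus W)$ if $Y'\ne W$, and into $(W\setminus\{\min W\},\,\{\min W\})$ otherwise. Both parts are nonempty. They determine $W$, because $|W|=|h^{-1}(v)|$ is known.

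In Case 2, the unused grade ensures that there are again at most $|J|$ parts.

The color of $(x,C)$ is the list of all its parts, in a fixed order. The length $j\le k$ of the list depends only on $h$, and only one designated part can be empty. So there are at most $\mathrm{Sur}(n,j)+\mathrm{Sur}(n,j-1)\le F(n,k)$ colors.

Suppose that $(x,C)$ and $(x',C')$ have the same color. Then they have the same sets $Y_J$. Fix $\lambda$, and let $J$ be the segment containing $v=h(\lambda)$. If $i\in C'(\lambda)\setminus Y_J$, then $x'(i)$ lies in a lower segment, and so does $x(i)$. It therefore suffices to show that $x$ has maximum $v$ on $C'(\lambda)\cap Y_J$.

In Case 1, this holds because $x=x'$ on $Y_J$. In Case 2 with $v$ single, it holds because $C'(\lambda)\cap Y_J=C(\lambda)\cap Y_J$. In Case 2 with $v$ multiple, we have $x\le v$ on $Y_J$. Moreover, $C'(\lambda)$ contains an element of the common set $W$, on which $x=v$. ∎

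*Proof of the bound $nk^3F(n,k)$.* By (b), the numbers $\mu_t(v)$ change at most $1+2+\dots+k\le k^2-1$ times in total during a phase. Cutting at these changes gives at most $nk^3$ intervals altogether.

In each interval, treat every nonempty $D_t(v)$ as the set of an additional label, whose $h$-value is the constant $\mu_t(v)\le v$. Then $x_t$ fits the enlarged family at time $t$, and every vector that fits this family satisfies the hypothesis of (c). Color $t$ by its interval and by the color from Lemma 7. Equal colors at $s<t$ give $x_s\odot M_t=y$. ∎

## Appendix B: Proof of Inequality (5)

We first show that two crisp events can simulate a simple kind of program. We then give a program that is forced to run through all surjections.

A *max-program* is a finite directed graph whose edges carry commands. It is run with a parameter $N\ge2$. It has an array $X[0],\dots,X[N-1]$ of grades, a fixed number of *registers* holding grades, and a fixed number of *pointers* with values in $\{0,\dots,N-1\}$. The commands are:

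- increasing a pointer by one modulo $N$;
- a guard $i=j$ or $i\ne j$ on two pointers, which must hold for the edge to be used;
- an assignment $\xi:=\max(\xi_1,\dots,\xi_l)$, where each variable is a register or the cell $X[i]$, for one pointer $i$. The empty maximum is now $0$.

Branching is nondeterministic. A *configuration* consists of a vertex and all stored values. No guard can inspect a grade.

**Lemma 8:** For each max-program there is a constant $c$ with the following property. Suppose that, with parameter $N$, a configuration $K'$ is reachable from $K$, but not by fewer than $d$ commands. Suppose that the grades in $K$ lie in a finite set $\Gamma\subset[0,1/2)$ containing $0$. Then $R_2(N+c,|\Gamma|+c)\ge d$.

*Proof:* Add a pointer that stays at $0$, and let the pointers be $i_1,\dots,i_p$. Fix grades $1/2=g_0<g_1<\dots<g_p=1$. Elements of $\Gamma$ have *type* $0$, and the *marker* $g_\theta$ has type $\theta$ for $1\le\theta\le p$.

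*Step 1: A ring machine.* Arrange the array in a ring, and insert $g_\theta$ in the gap before $X[i_\theta]$. Markers in one gap may be in any order. Because one pointer stays at $0$, the ring determines the array and all pointers.

The machine has a finite control, the registers of the program, and check registers $\ell_0,\dots,\ell_p$, initially $g_0,\dots,g_p$. It has access to two adjacent entries of the ring, *previous* and *current*. A transition of the control performs one step, in three parts:

1. Announce a type $\theta$, and set $\ell_\theta:=\max(\ell_\theta,\text{current})$. If $\theta\ge1$, also set $\text{current}:=\ell_\theta$.
2. Do nothing, or exchange previous and current, or, only if $\theta=0$, execute a program assignment with current as its array cell.
3. Advance one place along the ring.

If all announcements are true, the following routines implement the commands.

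- For an assignment involving $X[i_\theta]$, advance to marker $\theta$ and then to the next entry of type $0$, and execute the assignment there. For an assignment involving only registers, use any pointer.
- To increase $i_\theta$, advance to marker $\theta$. In each following step exchange previous and current, and stop after the first exchange with an entry of type $0$.
- For a guard, advance to an entry of type $0$ and then to the first of the two markers. The pointers are equal exactly when the other marker appears before the next entry of type $0$. Block if the guard fails.

The control states are the vertices of the program and the intermediate states of these routines. The control does not depend on $N$, and each routine takes at least one step.

*Step 2: False announcements are detected.* Consider a run that ends with the initial check registers and the initial sum of types on the ring. Check registers never decrease, so they are constant throughout. Hence the current entry is at most $g_\theta$ whenever $\theta$ is announced.

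By induction, the program registers stay in $\Gamma$, the ring entries stay in $\Gamma\cup\{g_1,\dots,g_p\}$, and every announced type is at least the true type. Part 1 gives the current entry the announced type, and parts 2 and 3 preserve the sum of types. This sum therefore never decreases, and a false announcement increases it. So all announcements in the run are true.

*Step 3: Two events.* Represent the control by one coordinate for each control state, with $1$ at the present state and $0$ elsewhere. A transition copies the coordinate of its source to that of its destination, and clears all other control coordinates. If it is used in the wrong state, all control coordinates become $0$ permanently.

The *workspace* consists of the control coordinates, all registers, previous and current. Number the transitions $0,\dots,\eta-1$. The control update and parts 1 and 2 of transition $r$ define a map $W_r$ on the workspace. Each output coordinate of $W_r$ is the maximum of a set of input coordinates.

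The automaton has $\eta$ copies of the workspace, called *banks*, and a queue holding the other $N+p-2$ ring entries. Its two events are as follows.

- Event $a$ fixes the queue and moves bank $r$ to bank $r+1$ modulo $\eta$.
- Event $b$ puts the entrywise maximum of the vectors $W_r(\text{bank }r)$ in bank $0$ and clears the other banks. It then advances the ring using bank $0$: previous goes to the tail of the queue, current becomes previous, and the head of the queue becomes current.

For both events, each output coordinate is a maximum of input coordinates. So both are crisp matrices. There are $N+O(1)$ crisp states and $|\Gamma|+O(1)$ grades.

Initially, bank $0$ and the queue encode $K$, and the other banks are zero. At most one bank is nonzero at any time, and $a^rb$ executes transition $r$ modulo $\eta$.

Let $y$ be the fuzzy state obtained by simulating a run from $K$ to $K'$ with true announcements. Take any string leading to $y$. Its final block of $a$'s acts as the identity, because bank $0$ of $y$ is nonzero. It obeys the control, because $y$ has a nonzero control coordinate. By Step 2, its announcements are true. It therefore simulates a run from $K$ to $K'$, and its length is at least $d$. ∎

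*The program.* Let $1\le k\le m$ and $N=m+1$. Choose $k+1$ grades in $[0,1/2)$, including $0$, and name them $0,1,\dots,k$ in increasing order. The program will not depend on $m$ or $k$. It receives the integers $0$ and $k$ in two pointers.

Increments and equality guards suffice to copy, guess, compare and decrement pointers, and to run counting loops. Two pointers represent an integer below $N^2$, with addition and subtraction performed by counting.

We first describe a deterministic loop on an *integer* array $Z[0],\dots,Z[m]$, accessed through operations READ, WRITE and SWAP. Initially $Z[0]=1$, and $Z[1..m]$ is the lexicographically first surjection onto $[k]$. One round is as follows.

1. Find the largest $i\in[m]$, and then the least $w$ with $Z[i]<w\le k$, such that the set $M=[k]\setminus\{Z[1],\dots,Z[i-1],w\}$ has at most $m-i$ elements. Halt if there is no such pair. This needs only reads and counting loops, and $M$ is not stored.
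2. Write $w$ in $Z[0]$, and swap $Z[0]$ with $Z[i]$.
3. For $j=0,i+1,\dots,m$ in turn, write $1$ in $Z[j]$ if its value also occurs in another cell.
4. Sort $Z[0],Z[i+1],\dots,Z[m]$ into nondecreasing order by swaps.

Every element of $[k]$ occurs in $Z$ at all times. After part 3, the cells $Z[0],Z[i+1],\dots,Z[m]$ therefore contain each element of $M\setminus\{1\}$ once, and otherwise contain $1$. Since $|M|\le m-i$, part 4 restores $Z[0]=1$ and gives the new prefix its lexicographically least surjective completion. Thus each round passes to the next surjection, and the loop halts in round $\mathrm{Sur}(m,k)$.

It remains to implement the three operations on the array $X$ of grades. We use registers $r,r',\mathit{err}$, initially $0$, and a constant register $\mathit{top}=k$. Two pointers hold $S=\sum_jZ[j]$, which is less than $N^2$. Initially $X=Z$.

- **DOWN.** Set $r':=0$. For each $j$, choose nondeterministically between $r':=\max(r',X[j])$ and $X[j]:=\max(X[j],r)$. Finally set $r:=r'$.
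- **READ$(i)$.** For each $j$, guess $w_j\in[k]$, set $r:=X[j]$, call DOWN $w_j$ times, and set $\mathit{err}:=\max(\mathit{err},r)$. Keep only $w_i$ and the running sum of the guesses. Require $\sum_jw_j=S$, and return $w_i$.
- **WRITE$(i,w)$.** Set $S:=S-\mathrm{READ}(i)+w$ and $r:=\mathit{top}$. Call DOWN $k-w$ times, and set $X[i]:=r$.
- **SWAP$(i,j)$.** Exchange $X[i]$ and $X[j]$ through $r$ and $r'$.

*An exact run exists.* In DOWN, choose the first alternative exactly when $X[j]<r$. If $X$ contains all of $1,\dots,k$ and $r\ge1$, this leaves $X$ unchanged and lowers $r$ by exactly one. In READ, guess $w_j=Z[j]$. Then $X=Z$ after every operation. The run halts in a configuration $K'$ in which $\mathit{err}=0$ and $X$ contains all of $1,\dots,k$.

*Every run to $K'$ is long.* Consider any run from the initial configuration to $K'$. The register $\mathit{err}$ never decreases, so it is always $0$. Assignments create no new positive grade, so each of $1,\dots,k$ is stored somewhere at every moment.

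We claim that DOWN lowers $r$ by at most one. Otherwise, some call starts with $r=v\ge2$ and ends with $r=r'<v-1$. At its end, the cells for which the first alternative was chosen are below $v-1$, and all other cells are at least $v$. Also $\mathit{top}\ge v$ and $\mathit{err}=0$. The grade $v-1$ is then stored nowhere, a contradiction.

We now show by induction over the operations that $X\ge Z$, that $S=\sum_jZ[j]$, and that READ$(i)$ returns $Z[i]$. Note that DOWN never decreases a cell.

- In READ, the register $r$ is $0$ after $w_j$ calls of DOWN. By the claim, $w_j$ is at least the grade loaded from $X[j]$, so $w_j\ge Z[j]$. The requirement $\sum_jw_j=S$ forces $w_j=Z[j]$ for all $j$.
- In WRITE, the sum $S$ is therefore updated correctly. By the claim, the grade written is at least $w$.
- SWAP exchanges the same two cells in $X$ and in $Z$.

Every run to $K'$ thus follows the deterministic loop through all its $\mathrm{Sur}(m,k)$ rounds. Lemma 8, with $N=m+1$ and $|\Gamma|=k+1$, gives (5). ∎
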